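# The Minimax Tuning Region of the Adaptive Fused LASSO in Grouped Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive fused group LASSO quantile estimator has two tuning parameters, one for the groups and one for their successive differences. We ask for which values its asymptotic quadratic risk nowhere exceeds that of the unpenalized quantile estimator, whatever the number of groups. For an orthonormal design, reciprocal weights and a group size $d$ above an absolute constant, the answer in standardized units is exactly the parabolic region $(\lambda_1+\lambda_2)^2\le (d-2)(2\lambda_1+\lambda_2)$. When the number and the size of the groups diverge, a tuning in this region also gives the oracle properties. It does so for group sizes at which this is impossible without fusion.

**Keywords:** group selection; quantile regression; adaptive fused LASSO; minimaxity; James–Stein estimator; oracle properties.

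## 1 Introduction

When explanatory variables come in ordered groups, as in an analysis of variance with an ordinal factor, one often wishes to remove the irrelevant groups and to bring similar neighbours together. For the quantile model, Ciuperca (2016) proposed the adaptive fused group LASSO for this purpose. It combines the fused penalty of Tibshirani et al. (2005) with the adaptive weights of Zou (2006) and Wang and Leng (2008). She studied its oracle properties, and Ciuperca, Maciak and Wahl (2019) studied the detection of equal successive groups.

Oracle properties are pointwise statements. Leeb and Pötscher (2008) showed that, in fixed dimension, consistent selection makes the maximal scaled risk diverge. It is therefore natural to ask how strongly one can select and fuse without ever doing worse than the unpenalized estimator, and how the two penalties share this allowance.

Without fusion, the answer is classical. Under an orthonormal design, the Gaussian limit of the estimator applies the positive-part rule of James and Stein (1961) and Baranchik (1964) to each group, as in the block thresholding of Cai (1999). It is minimax exactly when $\lambda_1\le2(d-2)$. Zhou and Hwang (2005) and Maruyama (2014) constructed other minimax rules that produce zeros. George (1986) constructed minimax rules that shrink towards several targets, and Hansen (2016) extended Stein shrinkage to general parametric models. All these rules are explicit. With fusion there is no closed form, and each group enters three penalty terms with random weights. Divergence formulas are known for the group LASSO (Vaiter et al., 2012) and for its adaptive version (Bernardi, Canale and Stefanucci, 2025), but they do not give the sign of the risk difference.

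We determine the exact set of minimax tunings for all sufficiently large $d$. To our knowledge, this set had not been found for any estimator with both a selection and a fusion penalty. Its boundary is a parabola, so the penalties can be used together more strongly than interpolation between the two pure cases suggests. We then show that this extra room lets fusion lower the group size at which minimaxity and consistent selection are compatible.

Section 2 sets out the model and the assumptions. Section 3 gives the tuning region for a fixed number of groups, and Section 4 treats a diverging number. The proofs are collected in Section 5.

## 2 Model, notations and assumptions

Consider the model
$$Y_i=\mathbb X_i^\top\beta^0+\varepsilon_i,\qquad i=1,\dots,n,$$
with a deterministic design. The vector $\beta^0=(\beta^0_1,\dots,\beta^0_p)$ has $p\ge2$ groups of size $d\ge3$. Put $r=pd$, $\mathcal A=\{j:\beta^0_j\ne0\}$ and $p_0=|\mathcal A|$. Norms are Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $C$ is a constant that may change between occurrences.

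The penalty terms are indexed by the *vertices* $k=\{j\}$, identified with $j$, and the *edges* $k=\{j-1,j\}$. We put $D_k\beta=\beta_j$ for a vertex, $D_k\beta=\beta_j-\beta_{j-1}$ for an edge, and $s_k=|k|\in\{1,2\}$.

Fix $\tau\in(0,1)$ and let $\rho_\tau(u)=u(\tau-1_{u<0})$. The quantile estimator $\widetilde\beta_n$ minimizes $G_n(\beta)=\sum_i\rho_\tau(Y_i-\mathbb X_i^\top\beta)$. The estimator $\widehat\beta_n$ of Ciuperca (2016), with weight exponent $\gamma=1$, minimizes
$$Q_n(\beta)=G_n(\beta)+\mu_n^{(1)}\sum_{j=1}^p\frac{\|\beta_j\|}{\|\widetilde\beta_{n;j}\|}+\mu_n^{(2)}\sum_{j=2}^p\frac{\|\beta_j-\beta_{j-1}\|}{\|\widetilde\beta_{n;j}-\widetilde\beta_{n;j-1}\|}.$$
Any measurable choice of minimizers is allowed, and a zero denominator forces its numerator to be zero. We write $\widehat{\mathcal A}_n=\{j:\widehat\beta_{n;j}\neq0\}$.

**(A1)** The errors are i.i.d. with $\tau$th quantile zero. Their density $f$ is positive and Lipschitz near zero.

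**(A2)** $n^{-1}\sum_i\mathbb X_i\mathbb X_i^\top=I_r$.

**(A3)** $\max_i\|\mathbb X_i\|\le C\sqrt r$.

After rescaling, (A2) and (A3) hold for a balanced layout with $p\times d$ cells. In the diverging case we also use the following assumptions.

**(A4)** $d\to\infty$, $\log p\le d/4$, and $r=O(n^c)$ with $0<c<1/5$.

**(A5)** $p_0\ge1$, $\log p_0=o(d)$ and $\sqrt n\,h_0/(d\sqrt{p_0})\to\infty$, where $h_0=\min\{\|D_k\beta^0\|:k\cap\mathcal A\ne\emptyset\}$.

We standardize by putting
$$\sigma=\frac{\sqrt{\tau(1-\tau)}}{f(0)},\qquad \theta=\frac{\sqrt n\,\beta^0}{\sigma},\qquad \lambda_m=\frac{f(0)\,\mu_n^{(m)}}{\tau(1-\tau)}\ge0\quad(m=1,2).$$
The loss is $L_n=n\sigma^{-2}\|\widehat\beta_n-\beta^0\|^2$. For $Z\sim\mathcal N(0,I_r)$ and $z=\theta+Z$, define
$$\widehat\theta(z)=\arg\min_{\vartheta}\Big\{\tfrac12\|z-\vartheta\|^2+\sum_k\lambda_{s_k}\frac{\|D_k\vartheta\|}{\|D_kz\|}\Big\},\qquad R(\theta)=E\|\widehat\theta(z)-\theta\|^2. \tag{2.1}$$
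Comparison with $\vartheta=z$ gives
$$\|z-\widehat\theta(z)\|^2\le2\sum_k\lambda_{s_k}.\tag{2.2}$$

## 3 Case $c=0$

In this section $p$, $d$, $\lambda_1$ and $\lambda_2$ do not depend on $n$. We first show that (2.1) describes the estimator uniformly over the whole parameter space.

**Lemma 3.1.** *Under (A1)–(A3), the errors can be coupled with a vector $Z\sim\mathcal N(0,I_r)$ so that, for every $\epsilon>0$,*
$$\sup_{\beta^0}P\big[\|\sqrt n\,\widehat\beta_n/\sigma-\widehat\theta(\theta+Z)\|>\epsilon\big]\to0.\tag{3.1}$$

Since the errors need not have moments, we truncate the loss, as Hansen (2016) does. Lemma 3.1 and monotone convergence give
$$\lim_{M\to\infty}\lim_{n\to\infty}\sup_{\beta^0}E\min(L_n,M)=\sup_\theta R(\theta).$$
For $\widetilde\beta_n$ the limit risk is constant and equal to $r$, which is the minimax risk of the Gaussian problem. We call $(\lambda_1,\lambda_2)$ a *minimax tuning* if $R(\theta)\le r$ for every $p\ge2$ and every $\theta\in\mathbb R^{pd}$. The following theorem is our main result.

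**Theorem 3.1.**

*(i) Every minimax tuning satisfies*
$$(\lambda_1+\lambda_2)^2\le(d-2)(2\lambda_1+\lambda_2).\tag{3.2}$$

*(ii) If $d\ge14$, every tuning with $\lambda_1+2\lambda_2\le2(d-2)$ is minimax.*

*(iii) There is an absolute constant $d_0$ such that, for $d\ge d_0$, a tuning is minimax if and only if it satisfies (3.2).*

*For the minimax tunings of (ii) and (iii) with $\lambda_2>0$, we have $R(\theta)<r$ for every $\theta$.*

The parabola meets the axes at $\lambda_1=2(d-2)$ and $\lambda_2=d-2$. Part (ii) covers the triangle under the chord joining these points, so the exact constant for pure fusion is $d-2$ as soon as $d\ge14$. The region (3.2) is strictly larger than this triangle, and lies within its dilation by $9/8$.

The proof of (ii) reduces Stein's risk estimate to inequalities between two penalty terms at a time. To cross the chord we also use the geometry that links a difference to its two groups. In its simplest form, this is the inversion identity $\big\|x/\|x\|^2-y/\|y\|^2\big\|=\|x-y\|/(\|x\|\|y\|)$.

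**Remark 3.1.** A minimax tuning cannot reliably merge equal groups. Suppose that $\theta_j=\theta_{j-1}$ and that all other $\|D_k\theta\|$ tend to infinity. The other weights then vanish, and the probability that $\widehat\theta_j=\widehat\theta_{j-1}$ tends to $P[\chi^2_d\le\lambda_2]$. This is below $1/2$, since (3.2) implies $\lambda_2\le d-2$.

## 4 Case $c>0$

Now $p$, $d$ and the tuning parameters may depend on $n$. The Gaussian approximation and the risk bound both persist.

**Lemma 4.1.** *Under (A1)–(A4), relation (3.1) holds whenever $\lambda_1+\lambda_2\le2d$.*

**Theorem 4.1.** *Under (A1)–(A4) and (3.2), for every $M>1$,*
$$\limsup_{n\to\infty}\ \sup_{\beta^0}E\min(L_n/r,M)\le1.$$
*For $\widetilde\beta_n$, the corresponding expectation tends to $1$ at every $\beta^0$.*

Let $\Theta_0=(1-\log2)/2$. Without fusion, a minimax tuning cannot select consistently once $(\log p)/d$ exceeds $\Theta_0$. The next theorem shows that fusion moves this barrier.

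**Theorem 4.2.** *There are absolute constants $s>0$ and $\Theta_1\in(\Theta_0,1/4)$ with the following property. Suppose that (A1)–(A5) hold and that $\log p\le\Theta_1d$. Take $\lambda_1=(2-1.51s)d$ and $\lambda_2=sd$. Then (3.2) holds for large $n$, and:*

*(i) $P[\widehat{\mathcal A}_n=\mathcal A]\to1$.*

*(ii) For all unit vectors $u_n\in\mathbb R^{dp_0}$, $\ \sqrt n\,u_n^\top(\widehat\beta_n-\beta^0)_{\mathcal A}$ converges in law to $\mathcal N(0,\sigma^2)$.*

*(iii) If moreover $\liminf(\log p)/d>\Theta_0$, then every tuning that satisfies (3.2) with $\lambda_2=0$ gives $P[\widehat{\mathcal A}_n=\mathcal A]\to0$.*

The gain comes from the curved boundary. Near $(2d,0)$, one unit of $\lambda_2$ costs two units of $\lambda_1$ along the chord, but only $3/2$ along the parabola. To first order, it raises the selection threshold of a null group with two null neighbours by $2\sqrt{2/3}\approx1.63$ units.

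**Remark 4.1.** Theorems 4.1 and 4.2 do not conflict with Leeb and Pötscher (2008), whose dimension is fixed.

**Remark 4.2.** The results concern orthonormal designs and $\gamma=1$. We have not computed $d_0$, and the value given by our proof is large. For $d<d_0$, the sufficiency of (3.2) beyond Theorem 3.1(ii) remains open. The constant $\Theta_1$ and the exponent $1/5$ are not claimed to be optimal.

## 5 Proofs

### 5.1 Proofs for the case $c=0$

**Proof of Lemmas 3.1 and 4.1.** The two cases are treated together. The convex process
$$H_n(u)=\frac{G_n(\beta^0+\sigma u/\sqrt n)-G_n(\beta^0)}{f(0)\sigma^2}$$
does not depend on $\beta^0$. It has the subgradient
$$\Psi_n(u)=\{n\tau(1-\tau)\}^{-1/2}\sum_i\mathbb X_i\big(1_{\varepsilon_i\le\sigma\mathbb X_i^\top u/\sqrt n}-\tau\big).$$

We use Yurinskii's coupling (Pollard, 2002, Chapter 10). For independent centred vectors $\xi_i\in\mathbb R^r$ and $\delta>0$, it provides a centred Gaussian vector $Z$ with the covariance of $\sum\xi_i$ such that
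$$P\Big[\Big\|\sum\xi_i-Z\Big\|>3\delta\Big]\le CB\Big(1+\frac{|\log B|}r\Big),\qquad B=r\delta^{-3}\sum E\|\xi_i\|^3.$$
For $-\Psi_n(0)$ the covariance is $I_r$ and $B=O(\delta^{-3}r^{5/2}n^{-1/2})$. Letting $\delta\to0$ slowly gives $\|\Psi_n(0)+Z\|=o_P(1)$.

We claim that, for every fixed $M$,
$$\sup_{\|u\|\le M\sqrt r}\|\Psi_n(u)-u+Z\|=o_P(1).\tag{5.1}$$
On this ball, (A1)–(A3) give $\|E\Psi_n(u)-u\|\le Cr^{3/2}n^{-1/2}$. For a unit vector $v$, the sum $v^\top\{\Psi_n(u)-\Psi_n(0)\}$ has terms bounded by $C\sqrt{r/n}$ and variance at most $Cr/\sqrt n$. Take a $1/n$-net for $u$ and a $1/2$-net for $v$, with at most $\exp(Cr\log n)$ pairs in all. Bernstein's inequality bounds the centred sums on the nets by
$$O_P\big(rn^{-1/4}\sqrt{\log n}+r^{3/2}n^{-1/2}\log n\big)=o_P(1).$$
Moving $u$ by at most $1/n$ can change the $i$th indicator only if $\varepsilon_i$ lies in an interval of length $C\sqrt r\,n^{-3/2}$. By Chernoff's bound, the number of such $i$ is $O_P(r\log n)$ uniformly over the net. They contribute $O_P(r^{3/2}n^{-1/2}\log n)$, which proves (5.1).

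Thus $H_n(u)-\frac12\|u-Z\|^2$ has Lipschitz constant $o_P(1)$ on the ball. Suppose that a convex function differs from a 1-strongly convex one by a function that is $\epsilon$-Lipschitz on the unit ball around the latter's minimizer, with $\epsilon<1/2$. Then its own minimizers lie within $2\epsilon$ of that point. It follows that $\|\sqrt n\,\widetilde\beta_n/\sigma-z\|=o_P(1)$.

Let $w_k=\lambda_{s_k}/\|D_kz\|$, and let $\widetilde w_k$ be the same weight computed from $\sqrt n\,\widetilde\beta_n/\sigma$. Up to a constant, $Q_n/(f(0)\sigma^2)$ equals $H_n(u)+\sum\widetilde w_k\|D_k(\theta+u)\|$. Uniformly in $\theta$,
$$(1+\lambda_1+\lambda_2)\big/\min_k\|D_kz\|^2=O_P(1).$$
Indeed, each $\|D_kz\|^2$ is stochastically larger than $\chi^2_d$, and under (A4) we have $2p\,P[\chi_d^2\le d/4]\le2pe^{-0.3d}\to0$. Hence
$$\sum_k(\widetilde w_k-w_k)^2=o_P(1).\tag{5.2}$$
Since $\sum D_k^\top D_k\preceq5I$, the difference of the two penalties also has Lipschitz constant $o_P(1)$. By (2.2), $\|\widehat\theta-\theta\|=O_P(\sqrt r)$ uniformly. The same convexity argument now gives (3.1). ∎

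**Proof of Theorem 3.1(i).** Take $\theta_j=(-1)^jTv$, where $v$ is a unit vector, and let $T\to\infty$. Put
$$g^0(z)=\sum_k\lambda_{s_k}\frac{D_k^\top D_kz}{\|D_kz\|^2},\qquad\text{so that}\qquad \operatorname{div}g^0(z)=(d-2)\sum_k\frac{s_k\lambda_{s_k}}{\|D_kz\|^2}.$$
On the event $\|Z\|\le\sqrt T$, the optimality conditions give $z-\widehat\theta=O(T^{-1})$. The directions of $D_k\widehat\theta$ and $D_kz$ then differ by $O(T^{-2})$, so $z-\widehat\theta=g^0(z)+O(T^{-3})$. The complementary event is negligible by (2.2). Expanding $g^0$ at $\theta$ yields
$$R(\theta)-r=\|g^0(\theta)\|^2-2\operatorname{div}g^0(\theta)+O(T^{-3}).$$
Therefore $T^2(R(\theta)-r)$ tends to
$$(p-2)(\lambda_1+\lambda_2)^2+2(\lambda_1+\lambda_2/2)^2-(d-2)\{2p\lambda_1+(p-1)\lambda_2\}.$$
If (3.2) fails, this is positive for large $p$. ∎

For sufficiency we rescale. Put
$$\kappa=2(d-2),\qquad\eta=\frac1{d-2},\qquad x=\frac z{\sqrt\kappa},\qquad\widehat x=\frac{\widehat\theta}{\sqrt\kappa},\qquad g=x-\widehat x,$$
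$$m_k=\frac{\lambda_{s_k}}\kappa,\qquad b_k=\frac1{\|D_kx\|},\qquad q_k=s_kb_k^2,\qquad t_k=\min(q_k,1),\qquad\nu_k=\frac{t_k}{s_k}.$$
A *dual family* is a family of vectors $\zeta_k\in\mathbb R^d$ satisfying the optimality conditions
$$\|\zeta_k\|\le b_k,\qquad\langle\zeta_k,D_k\widehat x\rangle=b_k\|D_k\widehat x\|,\qquad g=\sum_km_kD_k^\top\zeta_k.\tag{5.3}$$
For $j\in k$, let $\zeta_{kj}=\pm\zeta_k$ be the $j$th block of $D_k^\top\zeta_k$, so that $g_j=\sum_{k\ni j}m_k\zeta_{kj}$.

We attach a fictitious edge to each end of the chain, with $m_k=\lambda_2/\kappa$, $b_k=0$ and $\zeta_k=0$. Every $j$ then belongs to one vertex and two edges. For distinct $k,l\ni j$, define
$$A_k=(1+\eta)\nu_k-\eta b_k^2,$$
$$B_{kl}=2(1+\eta)\nu_k\nu_l+\{2-(1+\eta)(t_k+t_l)\}\langle\zeta_{kj},\zeta_{lj}\rangle,\qquad K_{kl}=A_k+A_l-B_{kl}.$$
Finally, let
$$\Lambda_j=\sum_{k\ni j}m_k(1-m_k)A_k-\sum_{\{k,l\}}m_km_lB_{kl},\tag{5.4}$$
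where the last sum is over the three pairs at $j$.

**Lemma 5.1.** *Suppose that all $m_k\le1$. Let $\Phi(x)$ be integrable, with $\sum_j\Lambda_j\ge\Phi(x)$ for almost every $x$ and every dual family. Then $r-R(\theta)\ge\kappa E\Phi$.*

**Proof.** Terms with $m_k=0$ are omitted. In the rescaled problem, replace each numerator $\|v\|$ of the penalty by $(\|v\|^2+\delta^2)^{1/2}-\delta$. Let $\widehat x_\delta$ be the new minimizer, $g_\delta=x-\widehat x_\delta$, and $R_\delta$ the risk of $\sqrt\kappa\,\widehat x_\delta$. The bound (2.2) still holds and $\widehat x_\delta\to\widehat x$, so $R_\delta\to R$ as $\delta\to0$. Put
$$N_k=(\|D_k\widehat x_\delta\|^2+\delta^2)^{1/2},\qquad u_k=\frac{D_k\widehat x_\delta}{N_k},\qquad\mathcal H_k=\frac{m_kb_k}{N_k}D_k^\top(I-u_ku_k^\top)D_k,$$
and $J=(I+\sum\mathcal H_k)^{-1}$. Differentiating $g_\delta=\sum m_kb_kD_k^\top u_k$ implicitly gives
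$$\operatorname{div}g_\delta=\operatorname{tr}(I-J)-\sum_km_kb_k^2\,n_k^\top D_kJD_k^\top u_k,\qquad n_k=b_kD_kx.\tag{5.5}$$
The function $g_\delta$ is bounded, and it is smooth outside finitely many subspaces of codimension $d$. Its derivative is bounded by $C(1+\sum b_k^2)$, which is integrable and free of $\delta$. The identity of Stein (1981) therefore gives
$$r-R_\delta=\kappa E\big[\eta\operatorname{div}g_\delta-\|g_\delta\|^2\big].$$
By Fatou's lemma, it suffices to bound the lower limit of the integrand at a fixed $x$. Take a subsequence that attains it and along which each $u_k$ converges to some $u_k^*$. Then $\zeta_k=b_ku_k^*$ is a dual family.

*The sum in (5.5).* The vector $D_k^\top u_k$ is an eigenvector of $\mathcal H_k$, and $J\preceq(I+\mathcal H_k)^{-1}$. By the Cauchy–Schwarz inequality,
$$|n_k^\top D_kJD_k^\top u_k|^2\le\frac{s_k^2}{1+s_km_kb_k(1-\|u_k\|^2)^{3/2}/\delta}.$$
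The right side tends to zero unless $\|u_k^*\|=1$. So the sum has upper limit at most $\sum s_km_k\|\zeta_k\|^2$.

*The trace.* Let $P_k$ be an orthogonal projection of rank $d-1$ with $P_ku_k=0$. Put $C_k=P_kD_k$ and $\pi_k=m_k\nu_k$. We have
$$\operatorname{tr}(I-J)=\min_W\Big\{\|I-W\|_F^2+\sum_k\operatorname{tr}(W^\top\mathcal H_kW)\Big\}.$$
Since $I-u_ku_k^\top\succeq P_k$, completing a square gives
$$\operatorname{tr}(W^\top\mathcal H_kW)\ge2\pi_k\langle C_k,C_kW\rangle_F-\frac{\pi_k^2N_k}{m_kb_k}\|C_k\|_F^2.$$
Minimizing over $W$, we obtain
$$\operatorname{tr}(I-J)\ge\sum_k\Big(2\pi_k-\frac{\pi_k^2N_k}{m_kb_k}\Big)\|C_k\|_F^2-\Big\|\sum_k\pi_kC_k^\top C_k\Big\|_F^2.$$
Here $\|C_k\|_F^2=(d-1)s_k$. The product $\langle C_k^\top C_k,C_l^\top C_l\rangle_F$ equals $(d-1)s_k^2$ if $k=l$, is at most $d-1$ if $k\ne l$ intersect, and is zero otherwise. Moreover $\nu_k\le b_k^2$, and by (5.3),
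$$\lim b_kN_k=\langle\zeta_k,D_k\widehat x\rangle\le1-\langle\zeta_k,D_kg\rangle.$$
Consequently, with the last sum over intersecting pairs,
$$\liminf\frac{\operatorname{tr}(I-J)}{d-1}\ge\sum_km_kt_k\big(1+\langle\zeta_k,D_kg\rangle\big)-\sum_km_k^2t_k^2-2\sum_{\{k,l\}}m_km_l\nu_k\nu_l.$$

Now use $\eta(d-1)=1+\eta$ and $\langle\zeta_k,D_kg\rangle=\sum_{j\in k}\langle\zeta_{kj},g_j\rangle$. Share the other terms of index $k$ equally among the $s_k$ elements of $k$, and expand $g_j$. At $j$, each pair contributes $-m_km_lB_{kl}$, and each index $k$ contributes
$$m_k(1-m_k)\big\{(1+\eta)\nu_k-\eta\|\zeta_k\|^2\big\}+m_k^2(1+\eta)(1-t_k)\big(\nu_k-\|\zeta_k\|^2\big).$$
The first term is at least $m_k(1-m_k)A_k$. The second is nonnegative, because either $t_k=1$ or $\nu_k=b_k^2$. Hence the lower limit of the integrand is at least $\sum_j\Lambda_j$. ∎

In the next two lemmas, $\phi(q)=\frac18\big(\frac{13}6-q\big)1_{q>1}$.

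**Lemma 5.2.** *If $d\ge14$, then for every $\theta$ and every non-fictitious $k$,*
$$E\phi(q_k)>0,\qquad EA_k>0,\qquad E(q_k-2)_+\le6(d-4)^{-1/2}P[q_k>1].$$

**Proof.** The variable $\kappa/q_k$ has a noncentral $\chi^2_d$ law, whose likelihood ratio to the central law is increasing. Given $q_k>1$, the mean of an increasing function of $q_k$ is therefore largest in the central case.

In that case $P[q_k>1]\ge1/2$ by Chebyshev's inequality. Put $m=d/2-1\ge6$. The recurrence for the $\chi^2$ distribution function and Stirling's bound give
$$E[q_k\mid q_k>1]=2\,\frac{P[\chi^2_{d-2}<\kappa]}{P[\chi^2_d<\kappa]}\le2+4\,\frac{e^{-2m}(2m)^m}{\Gamma(m+1)}\le2+\frac{4(2/e)^m}{\sqrt{2\pi m}}<2.11<\frac{13}6.$$
This proves the first claim. It also proves the second, since $s_kA_k\ge\{1-\eta(q_k-1)\}1_{q_k>1}$. The third follows because, in the central case, $q_k$ has mean $2$ and variance $8/(d-4)$. ∎

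**Lemma 5.3.** *If $d\ge14$, then $K_{kl}\ge\phi(q_k)+\phi(q_l)$.*

**Proof.** At least one of $k,l$ is an edge, and
$$K_{kl}\ge(1+\eta)(\nu_k+\nu_l-2\nu_k\nu_l)-\eta(b_k^2+b_l^2)-|2-(1+\eta)(t_k+t_l)|\,b_kb_l.$$
The right side, denoted $\underline K$, is concave in $\eta$. It is therefore enough to consider $\eta=0$ and $\eta=1/12$.

*Case 1: $q_k,q_l\le1$.* Put $y=b_kb_l\le2^{-1/2}$. Then
$$\underline K\ge y\{2-2(1+\eta)y-|2-(1+\eta)(t_k+t_l)|\}.$$
This is nonnegative, because $2y\le t_k+t_l\le2$ and $2\eta\le2-2(1+\eta)y$.

*Case 2: $q_k,q_l>1$.* Here
$$\underline K=\tfrac12(1+\eta)-\eta(b_k+b_l)^2\ge\tfrac12(1+\eta)-\tfrac32\eta(q_k+q_l).$$
The last expression equals $\phi(q_k)+\phi(q_l)$ for $\eta=1/12$, and exceeds it for $\eta=0$.

*Case 3: $q_k>1\ge q_l=t$.* Put $y=\sqrt{q_k/2}$ and $V=|1-\eta-(1+\eta)t|\sqrt t$. The last term of $\underline K$ is at least $-Vy$, and $\phi(q_k)=13/48-y^2/4$.

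For $\eta=0$ we have $V^2\le4/27$, so $\underline K-\phi(q_k)\ge y^2/4-Vy+11/48>0$.

For $\eta=1/12$ we have $144V^2=t(11-13t)^2$. This is below $15.2$ for $t\le11/13$, and at most $4$ for $t\ge11/13$. If $k$ is an edge, then
$$\underline K-\phi(q_k)\ge\frac{y^2}6-Vy+\frac3{16}\ge\frac3{16}-\frac32V^2>0.$$
If $k$ is a vertex, then
$$\underline K-\phi(q_k)\ge\frac{y^2}{12}-Vy+\frac{39-28t}{48}\ge\frac{39-28t-144V^2}{48}>0.\qquad∎$$

**Proof of Theorem 3.1(ii).** Put $\alpha_1=\lambda_1/\kappa$ and $\alpha_2=2\lambda_2/\kappa$. Then (5.4) can be written
$$\Lambda_j=(1-\alpha_1-\alpha_2)\sum_{k\ni j}m_kA_k+\sum_{\{k,l\}}m_km_lK_{kl}.$$
Since $\alpha_1+\alpha_2\le1$, Lemmas 5.1–5.3 give $R(\theta)\le r$, with strict inequality if $\lambda_2>0$. ∎

Beyond the chord, the first coefficient in this formula is negative. The next lemma supplies what is missing. Let
$$\psi(a)=\begin{cases}2a^2-\frac{25}6a^4,&a^2\le0.24,\\[2pt]0.24,&a^2>0.24.\end{cases}$$
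For an edge $e\ni j$, with $a=b_j$, put
$$S_{je}=\begin{cases}\psi(a)\big\{\frac12-a^{-2}\langle\zeta_j,\zeta_{ej}\rangle\big\},&a\le1,\\[2pt]\psi(a)\big\{\frac12+b_e/a\big\},&a>1.\end{cases}$$

**Lemma 5.4.** *If $\alpha_1\le1$ and $\alpha_2>0$, then $\sum_j\sum_{e\ni j}S_{je}\ge0$ for every dual family.*

**Proof.** Write $\psi_j=\psi(b_j)$. Let $e=\{i,j\}$ be a real edge with $\|x_i\|\le\|x_j\|$. Put $\bar\psi=(\psi_i+\psi_j)/2$ and $\Delta=(\psi_i-\psi_j)/2$. Since $\psi(a)$ is nondecreasing and $\psi(a)/a^2$ is nonincreasing, we have $\Delta\ge0$ and
$$\begin{aligned}\|\psi_ix_i-\psi_jx_j\|^2-\bar\psi^2\|x_i-x_j\|^2&=\Delta\big\{2\bar\psi(\|x_i\|^2-\|x_j\|^2)+\Delta\|x_i+x_j\|^2\big\}\\&\le2\Delta\big(\psi_i\|x_i\|^2-\psi_j\|x_j\|^2\big)\le0.\end{aligned}$$
As $\|\zeta_e\|\le1/\|x_i-x_j\|$, it follows that $\psi_i\langle x_i,\zeta_{ei}\rangle+\psi_j\langle x_j,\zeta_{ej}\rangle\le\bar\psi$. Summing over the edges gives
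$$\sum_j\sum_{e\ni j}\psi_j\big\{\tfrac12-\langle x_j,\zeta_{ej}\rangle\big\}\ge0.\tag{5.6}$$

It remains to show that the inner sum in (5.6) is at most $\sum_{e\ni j}S_{je}$. For $b_j>1$ this is the Cauchy–Schwarz inequality. For $b_j\le1$, let $x_j^*=x_j/\|x_j\|^2$. By (5.3), $\frac{\alpha_2}2\sum_{e\ni j}\zeta_{ej}=x_j-\widehat x_j-\alpha_1\zeta_j$. The scalar product of this vector with $x_j^*-\zeta_j$ equals
$$(\|x_j\|^2-\alpha_1)\langle x_j^*-\zeta_j,x_j^*\rangle+\alpha_1\|x_j^*-\zeta_j\|^2+\langle\zeta_j-x_j^*,\widehat x_j\rangle.$$
All three terms are nonnegative, by (5.3), $\|x_j^*\|=b_j$ and $\|x_j\|\ge1$. Thus
$$\sum_{e\ni j}\langle x_j,\zeta_{ej}\rangle\ge b_j^{-2}\sum_{e\ni j}\langle\zeta_j,\zeta_{ej}\rangle,$$
as required. ∎

We also need an elementary inequality. Put $\omega(b)=b^4$ for $b^2\le1/2$, and $\omega(b)=3/16$ otherwise. For $a,b\ge0$ and $v\in[0,1]$, let $\nu=\min(a^2,1)$, $\nu'=\min(b^2,1/2)$ and $\psi_v=(1-v/2)\psi(a)$. Define
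$$U_v(a,b)=(1-v/4)\nu+v\nu'-2\nu\nu'+2(1-v)\omega(b)-\psi_v/2-bM_v,$$
$$M_v=\begin{cases}|(2-\nu-2\nu')a-\psi_v/a|,&a\le1,\\[2pt](1-2\nu')a+\psi_v/a,&a>1,\end{cases}$$
with $\psi_v/a=0$ at $a=0$.

**Lemma 5.5.** *There is an absolute $c_1>0$ such that $U_v(a,b)\ge c_1(a^4+b^4)$ for $a\le\sqrt2$, $b\le1$ and $v\in[0,1]$.*

**Proof.** By concavity in $v$, it suffices to treat $v=0$ and $v=1$. The lines $a=1$ and $b^2=1/2$ cut the domain into four rectangles. On each, $U_v$ extends continuously to the closure. It is therefore enough to prove positivity on each closed rectangle away from the origin, and the stated bound near the origin.

*Case 1: $a\le1$, $b^2\le1/2$.* Write $\psi(a)=2a^2-\ell a^4$. Then $1\le\ell\le25/6$, and $\ell\ge3$ when $a^2\le1/2$. The number $U_v$ is the smaller of the two values $U_v^\pm$ obtained by replacing $bM_v$ with $\pm b\{(2-a^2-2b^2)a-\psi_v/a\}$.

For $v=0$ we have $U_0(0,b)=2b^4$ and, when $a>0$, $U_0^\pm=a^4F_\ell(\pm b/a)$, where
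$$F_\ell(y)=\ell(\tfrac12-y)+y-2y^2+2y^3+2y^4.$$
This is clearly positive for $0\le y\le1/2$. For $y\ge1/2$,
$$F_\ell(y)\ge F_{25/6}(y)=2\big(y^2+\tfrac y2-\tfrac78\big)^2+y^2-\tfrac{17}{12}y+\tfrac{53}{96}>0.$$
For $y\ge0$ and $\ell\ge3$,
$$F_\ell(-y)=\tfrac\ell2+(\ell-3)y+2y(1+y)(1-y)^2>0.$$
For $a^2\ge1/2$ we have directly $U_0^-\ge\frac12-b^2+2b^4-0.36\ge0.015$. Near the origin $\ell=25/6$, so $U_0^\pm$ are positive definite quartic forms.

For $v=1$, put $y=b-a/2$ and $N=(\ell-1)a^2/2$. Then
$$U_1^+=y^2-\tfrac\ell2a^3y+ab(a^2-2ab+2b^2)\ge y^2-Nay+a^4/4.$$
We have $0\le N\le\frac{19}{12}a^2$. We also have $N\le0.52$, since $N=1-0.12/a^2-a^2/2$ for $a^2\ge0.24$. Hence $N^2\le\frac56a^2$. So $U_1^+$ is at least a positive multiple of $y^2+a^4$, and thus of $a^4+b^4$. Finally, $U_1^-\ge a^2/4+b^2(1-2a^2)$ if $a^2\le1/2$, and $U_1^-\ge1/4-0.18$ if $a^2\ge1/2$.

*Case 2: $a\le1$, $b^2>1/2$.* For $a^2\le0.24$, we have $M_0=a-\frac{19}6a^3\le0.22$. For $a^2\ge0.24$, the convex function $0.24/a-a+a^3$ lies in $[-0.03,0.24]$. Thus $U_0\ge3/8-0.12-0.24>0$.

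Next, $U_1\ge0.44-a^2/4-M_1$. For $a^2\le0.24$, we have $M_1=\frac{13}{12}a^3\le0.13$. For $a^2\ge0.24$, we have $M_1\le0.13/a$, and the concave function $0.44-a^2/4-0.13/a$ is positive at both endpoints.

*Case 3: $a>1$, $b^2>1/2$.* Here $U_0\ge3/8-0.36$ and $U_1\ge1/4-0.18$.

*Case 4: $a>1$, $b^2\le1/2$.* Put $y=\sqrt2\,b\in[0,1]$. Using $ab\le y$, $\ 0.24\,b/a\le0.17y$ and $y^4/2\ge0.6y^2-0.18$, we get
$$U_0\ge y^3-0.4y^2-1.17y+0.70\ge(y-0.77)^2(y+1.14)+0.01,$$
$$U_1\ge y^3-0.5y^2-1.085y+0.69\ge(y-0.79)^2(y+1.08)+0.01.\qquad∎$$

**Proof of Theorem 3.1(iii).** In this proof all constants are absolute. By (i) and (ii), we may assume that $d\ge14$, that (3.2) holds and that $\alpha_1+\alpha_2>1$.

With $\alpha=\alpha_1+\alpha_2/2$, condition (3.2) reads $\alpha_2\le4\alpha(1-\alpha)$. It implies
$$0<\alpha_1\le1,\qquad0<\alpha_2\le1,\qquad4\alpha_1+3\alpha_2\le4\alpha(2-\alpha)\le4.$$
Put $v=(1-\alpha_2)/\alpha_1\in[0,1)$. If $e,e'$ are the two edges at $j$, then (5.4) becomes
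$$\Lambda_j=\tfrac12\alpha_1\alpha_2\Lambda_j'+\big\{\alpha(1-\alpha)-\tfrac14\alpha_2\big\}A_j+\tfrac14\alpha_2(4-4\alpha_1-3\alpha_2)K_{ee'},\tag{5.7}$$
where
$$\Lambda_j'=\sum_{k\in\{e,e'\}}\big\{(1-v/4)A_j+vA_k-B_{jk}\big\}+2(1-v)K_{ee'}.$$
The last two coefficients in (5.7) are nonnegative. By Lemmas 5.2 and 5.3, the corresponding terms are bounded below by functions of $x$ with nonnegative mean. It remains to bound $\sum_j\Lambda_j'$.

Let $h_k=\min(q_k,q_k^2)$. We have $q_k-t_k\le h_k$ and $\nu_k\nu_l+(t_k+t_l)b_kb_l\le3(h_k+h_l)$. So setting $\eta=0$ in the formulas for $A_k$ and $B_{kl}$ changes $\Lambda_j'$ by at most $C\eta\sum_{k\ni j}h_k$.

For $\eta=0$ we claim that
$$K_{ee'}\ge\omega(b_e)+\omega(b_{e'})-C\{(q_e-2)_++(q_{e'}-2)_+\}.\tag{5.8}$$
Start from $\underline K$ and truncate $b_e,b_{e'}$ at $1$. The cost of truncation is the last term of (5.8). Call the truncated values $b\le b'$. There are three possibilities.

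- If $b'^2\le1/2$, then $\underline K-b^4-b'^4=(b-b')^2(1-b^2-b'^2)\ge0$.
- If $b^2>1/2$, then $\underline K=1/2\ge3/8$.
- Otherwise, $\underline K-b^4-3/16\ge(b-\frac12)^2(\frac54+b-b^2)\ge0$.

This proves (5.8).

Now subtract from $\sum_j\Lambda'_j$ the quantity $(1-v/2)\sum_j\sum_{e\ni j}S_{je}$, which is nonnegative by Lemma 5.4. Using (5.8) and $|\langle\zeta_j,\zeta_{ej}\rangle|\le b_jb_e$, we obtain
$$\sum_j\Lambda_j'\ge\sum_j\sum_{e\ni j}U_v(b_j,b_e)-C\sum_k\{\eta h_k+(q_k-2)_+\}.$$
Truncating $b_j$ at $\sqrt2$ and $b_e$ at $1$ increases $U_v$ by at most $C\{(q_j-2)_++(q_e-2)_+\}$. Lemma 5.5 therefore gives, for an absolute $c_2>0$,
$$\sum_j\Lambda_j'\ge\sum_k\big\{(c_2-C\eta)h_k-C(q_k-2)_+\big\}.$$
Since $P[q_k>1]\le Eh_k$, Lemma 5.2 shows that the right side has mean at least
$$\big\{c_2-C\eta-C(d-4)^{-1/2}\big\}\sum_kEh_k.$$
This is positive for $d\ge d_0$, where $d_0$ does not depend on $p$, $\theta$ or the tuning. Lemma 5.1 gives $R(\theta)<r$. ∎

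### 5.2 Proofs for the case $c>0$

Lemma 4.1 was proved with Lemma 3.1.

**Proof of Theorem 4.1.** Condition (3.2) implies $\lambda_1+\lambda_2\le2d$, and $d\ge d_0$ for large $n$. The function $y\mapsto\min(y^2,M)$ is bounded and Lipschitz. By Lemma 4.1 and Theorem 3.1(iii), uniformly in $\beta^0$,
$$E\min(L_n/r,M)\le R(\theta)/r+o(1)\le1+o(1).$$
For $\widetilde\beta_n$, apply Lemma 4.1 with $\lambda_1=\lambda_2=0$ and note that $\|Z\|^2/r\to1$ in probability. ∎

**Proof of Theorem 4.2.** We take $s\le1/20$. Then $(2-0.51s)^2<4-2.02s$, so (3.2) holds for large $d$.

*Significant groups.* At most $3p_0$ indices $k$ meet $\mathcal A$. By (A5), the largest $\|D_kZ\|$ among them is $O_P(\sqrt d)$, and the largest weight $w_k$ among them is $o_P(p_0^{-1/2})$. Since $\|z_j-\widehat\theta_j\|\le\sum_{k\ni j}w_k$, Lemma 4.1 gives
$$\big\|\sqrt n\,(\widehat\beta_n-\beta^0)_{\mathcal A}/\sigma-Z_{\mathcal A}\big\|=o_P(1).$$
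This proves (ii), and also $P[\mathcal A\subseteq\widehat{\mathcal A}_n]\to1$.

*Null groups.* Let $\mathcal I(y)=(y-1-\log y)/2$. Then $\mathcal I(2)=\Theta_0$, and $P[\chi_d^2>yd]\le e^{-d\mathcal I(y)}$ for $y>1$. Call $j\notin\mathcal A$ *high* if $\|Z_j\|^2>(2-2s)d$. Consider the event on which both of the following hold:

- Every $j\notin\mathcal A$ has $\|Z_j\|^2\le(2+0.02s)d$.
- Every high $j$ has two neighbours $i$, both outside $\mathcal A$, and each satisfies $\|Z_i\|^2\le1.01d$ and $\langle Z_i,Z_j\rangle\ge-0.01d$.

By conditioning on $Z_j$, we find an absolute $c_3>0$ such that this event fails with probability at most
$$pe^{-d\mathcal I(2+0.02s)}+(2p_0+2)e^{-d\mathcal I(2-2s)}+4pe^{-d\{\mathcal I(2-2s)+c_3\}}.$$
Fix $s$ so small that $\mathcal I(2-2s)+c_3>\Theta_0$. Then choose
$$\Theta_0<\Theta_1<\min\{\mathcal I(2+0.02s),\ \mathcal I(2-2s)+c_3,\ 1/4\}.$$
The failure probability tends to zero, and we work on the event from now on.

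No two high groups are adjacent. If $j$ is high and $e=\{i,j\}$ is an edge, then $\|Z_i-Z_j\|^2\le3.04d$. Hence $w_e\ge0.573s\sqrt d$, whereas $0.4s\|Z_j\|\le0.568s\sqrt d$. By (5.2), with probability tending to one, all such edges satisfy
$$\widetilde w_e\|u_j-u_i\|\ge0.4s\,\langle Z_j,u_j-u_i\rangle\qquad\text{for all }u.\tag{5.9}$$

Let $\widehat u=\sqrt n(\widehat\beta_n-\beta^0)/\sigma$, and obtain $u^\circ$ by setting its blocks outside $\mathcal A$ to zero. Both vectors have norm $O_P(\sqrt r)$. By convexity and (5.1) at $u^\circ$,
$$H_n(\widehat u)-H_n(u^\circ)\ge-\sum_{j\notin\mathcal A}\big\{\langle Z_j,\widehat u_j\rangle+o_P(1)\|\widehat u_j\|\big\},$$
where the remainder is uniform in $j$. The edges joining $\mathcal A$ to its complement have weights $o_P(1)$. Adding the penalties, and using (5.9) and the minimality of $\widehat u$, we get
$$0\ge\sum_{j\notin\mathcal A}\big\{w_j-\|Z_j'\|-o_P(1)\big\}\|\widehat u_j\|.\tag{5.10}$$
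Here $Z_j'=(1-0.8s)Z_j$ if $j$ is high. Otherwise $Z_j'=Z_j+0.4s\sum Z_i$, the sum being over the high neighbours of $j$.

The ratio $\|Z_j\|\|Z_j'\|/d$ is at most $(1-0.8s)(2+0.02s)$ for a high group, $1.01+1.2s$ for a neighbour of one, and $2-2s$ otherwise. In each case it is at most $2-1.58s$. Hence
$$w_j-\|Z_j'\|\ge0.07sd/\|Z_j\|\ge0.04s\sqrt d.$$
So (5.10) forces $\widehat u_j=0$ for all $j\notin\mathcal A$, with probability tending to one. This proves (i).

*Without fusion.* If $\lambda_2=0$, then $\widehat\theta_j=(1-\lambda_1/\|z_j\|^2)_+z_j$, and (3.2) gives $\lambda_1\le2d$. Choose $y>2$ with $\mathcal I(y)<\liminf(\log p)/d$. By Cramér's theorem, $P[\chi^2_d>yd]=e^{-d\mathcal I(y)+o(d)}$. Since $p_0=o(p)$ and the $Z_j$ are independent, some null group has $\|Z_j\|^2>yd$ with probability tending to one. For that group, $\|\widehat\theta_j\|\ge(1-2/y)\sqrt{yd}$. By Lemma 4.1 it belongs to $\widehat{\mathcal A}_n$, which proves (iii). ∎

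## References

Baranchik, A. J. (1964). Multiple regression and estimation of the mean of a multivariate normal distribution. Technical Report 51, Stanford University.

Bernardi, M., Canale, A., Stefanucci, M. (2025). Degrees of freedom in penalized regression: model selection with adaptive penalties. arXiv:2511.21595.

Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* 27, 898–924.

Ciuperca, G. (2016). Adaptive fused LASSO in grouped quantile regression. arXiv:1607.05536.

Ciuperca, G., Maciak, M., Wahl, F. (2019). Detection of similar successive groups in a model with diverging number of variable groups. arXiv:1905.08308.

George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* 14, 188–205.

Hansen, B. E. (2016). Efficient shrinkage in parametric models. *J. Econometrics* 190, 115–132.

James, W., Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1, 361–379.

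Leeb, H., Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142, 201–211.

Maruyama, Y. (2014). $\ell_p$-norm based James–Stein estimation with minimaxity and sparsity. arXiv:1402.0302.

Pollard, D. (2002). *A User's Guide to Measure Theoretic Probability.* Cambridge University Press.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

Tibshirani, R., Saunders, M., Rosset, S., Zhu, J., Knight, K. (2005). Sparsity and smoothness via the fused lasso. *J. R. Stat. Soc. B* 67, 91–108.

Vaiter, S., Deledalle, C., Peyré, G., Fadili, J., Dossal, C. (2012). The degrees of freedom of the group Lasso for a general design. arXiv:1212.6478.

Wang, H., Leng, C. (2008). A note on adaptive group lasso. *Comput. Statist. Data Anal.* 52, 5277–5286.

Zhou, H. H., Hwang, J. T. G. (2005). Minimax estimation with thresholding and its application to wavelet analysis. *Ann. Statist.* 33, 101–125.

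Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* 101, 1418–1429.
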